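# Sharp worst-case rates for essentially cyclic dual coordinate ascent with a smooth strongly convex coupling cost

Claude

*Autonomous unpublished manuscript*

We study dual block coordinate ascent for minimizing a smooth strongly convex function plus $K$ closed convex functions, assuming that the dual has a solution. At high accuracy, the worst-case iteration count grows like $K^3$ under the cyclic order and at most like $K$ under a random order. We determine, up to absolute constants, how much of this difference is recovered by two devices suggested by Tseng: using an essentially cyclic order, and moving curvature from the strongly convex term into the others. The best essentially cyclic order gives $K^2$ when no curvature is moved, $K^{3/2}$ when it is shared equally, and $K\log^2K$ when it is shared optimally. The orders are explicit and independent of the data. The lower bounds hold for every essentially cyclic order fixed in advance. They use high-dimensional nonquadratic costs whose condition number may depend on the order. For a quadratic cost, as in the methods of Dykstra and Han, a change of order alone achieves $K^{4/3+o(1)}$.

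*Key words:* Dual block coordinate ascent, essentially cyclic order, Dykstra's algorithm, derandomization, iteration complexity.

## 1. Introduction

Tseng [18] showed that the decomposition methods of Han [7, 8], which include Dykstra's projection algorithm [3], perform block coordinate ascent on a dual functional. Alongside his convergence theorem he made two remarks about speed. One is that an essentially cyclic order of iteration can outperform the cyclic order [18, Section 3]. The other is that adding the strongly convex term to each of the $K$ remaining terms might give a faster method [18, Section 4]. How much can these two devices gain? We answer this question in the worst case, for problems whose strongly convex term is smooth and whose dual has a solution.

Known bounds on the number of block iterations needed to reach a dual gap $\epsilon$ have the leading term $\Gamma R^2/\epsilon$, where $R$ measures distance to the dual solutions. One has $\Gamma=O(K^3)$ for the cyclic order (see [2, 10]) and $\Gamma=O(K)$ in expectation for independent random choices [11, 12]. Random permutations are treated in [20]. Sun and Ye [15] proved that the loss of $K^2$ under the cyclic order does occur. They asked whether some deterministic coordinate method comes close to the random one, or whether all are subject to a large lower bound. The symmetric order suffers the same loss [19], as do the bounds of [6] for more general products of projections. To our knowledge, no fixed order was known to improve on $K^3$ for the class of problems considered here.

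Our first main result (Theorem 3.1) gives the following values of $\Gamma$, with matching upper and lower bounds.

| Curvature moved into the $K$ terms | Cyclic order | Best essentially cyclic order |
|---|---|---|
| none | $K^3$ | $K^2$ |
| equal shares | $K^3$ | $K^{3/2}$ |
| best shares | $K^3$ | $K\log^2K$ |

Sharing curvature thus gains nothing by itself, and reordering gains a factor $K$. Together they come within a factor $\log^2K$ of the bound for the random order, and this factor cannot be removed. An optimal scheme gives all the moved curvature to $\log_2K$ blocks and revisits these on dyadic time scales.

Our second main result (Theorem 4.1) concerns Han's methods with their subproblems unchanged. There the strongly convex term is quadratic, and an order built from nested palindromes gives $\Gamma\le K^{4/3+o(1)}$ for arbitrary convex sets or functions. We do not know whether this exponent is optimal.

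These results concern exact coordinate ascent in an order fixed in advance. They do not restrict adaptive rules or methods with extrapolation [5, 14]; accelerated methods in particular have a better dependence on $\epsilon$.

Several ingredients are borrowed. Multiplication in a finite field is a standard substitute for random choice [4], and arithmetic orderings have been used heuristically in tomography [9]. Our dyadic decomposition is that of the Rademacher–Menshov inequality. Symmetric sweeps go back to Aitken [1], and recursive symmetric compositions appear in [16]. The lower bounds use the interpolation theorem of Taylor, Hendrickx and Glineur [17].

Section 2 states the problem, and Section 3 gives the algorithm, the orders and the first main result. Section 4 treats Han's methods. The upper and lower bounds are proved in Sections 5 and 6.

All norms are Euclidean, including those on product spaces. We write $f^*$ and $\partial f$ for the conjugate and the subdifferential of $f$, and use their standard properties [13]. For $c\in\mathbb R^m$ we put $[c]=(c,\dots,c)\in(\mathbb R^m)^K$.

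## 2. Problem description

We consider the problem

$$\text{minimize}\quad f_0(x)+f_1(x)+\cdots+f_K(x),\qquad x\in\mathbb R^m. \tag{2.1}$$

The separable program of [18] takes this form when its non-coupling variables are minimized out. Throughout, $K=2^L$ with $L\ge4$ even, which can always be arranged by appending zero functions. The dual functional is

$$q(y)=-f_0^*(z)-\sum_{k=1}^K f_k^*(y_k),\qquad z=-\sum_{k=1}^K y_k, \tag{2.2}$$

and the primal vector associated with $y=(y_1,\dots,y_K)$ is $x=\nabla f_0^*(z)$. A vector of *shares* is any $\mu=(\mu_1,\dots,\mu_K)\ge0$ with $\sum_k\mu_k\le1$.

**Assumption A.**

(a) $f_0$ is 1-strongly convex and has a $\kappa$-Lipschitz gradient on $\mathbb R^m$.

(b) For $k\ge1$, $f_k=h_k+\frac12\mu_k\|\cdot\|^2$ with $h_k$ proper closed convex.

(c) The set $Y^*$ of maximizers of $q$ is nonempty.

Part (c) holds under the constraint qualification of [18]. By part (a), if $x=\nabla f_0^*(z)$ and $x'=\nabla f_0^*(z')$, then

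$$f_0^*(z')-f_0^*(z)-\langle x,z'-z\rangle\ge\tfrac12\max\{\|x'-x\|^2,\ \|z'-z\|^2/\kappa\}. \tag{2.3}$$

A point $y^*$, with associated vectors $z^*$ and $x^*$, lies in $Y^*$ exactly when $y_k^*\in\partial f_k(x^*)$ for all $k$. In that case $x^*$ is the solution of (2.1) and $q^*=q(y^*)$ is its optimal value. Hence the *gap* at any $y$ satisfies

$$q^*-q(y)\ge\tfrac12\max\{\|x-x^*\|^2,\ \|z-z^*\|^2/\kappa\}. \tag{2.4}$$

We measure level sets by

$$R(\epsilon)=\sup\{\operatorname{dist}(y,Y^*)\mid q^*-q(y)\le\epsilon\}.$$

The shares are at the user's disposal. Suppose we wish to minimize $h+h_1+\cdots+h_K$, where $h$ has a Lipschitz gradient and, after scaling, is 2-strongly convex. For any shares, the choice

$$f_0=h-\tfrac12\Big(\sum_k\mu_k\Big)\|\cdot\|^2,\qquad f_k=h_k+\tfrac12\mu_k\|\cdot\|^2 \tag{2.5}$$

leaves the objective unchanged. This is a weighted form of Tseng's second suggestion. The next lemma shows that it hardly enlarges the level sets.

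**Lemma 2.1.** *Let $\bar q$ and $\bar R$ be defined like $q$ and $R$, but from $h,h_1,\dots,h_K$, and suppose that $\bar q$ has a maximizer. Then (2.5) satisfies Assumption A for some $\kappa$, and $R(\epsilon)\le\bar R(\epsilon)+2\sqrt\epsilon$.*

**Proof.** Parts (a) and (b) are clear. If $u^*$ maximizes $\bar q$, then $(u_k^*+\mu_kx^*)_k$ satisfies the optimality condition for $q$, and the two maxima agree.

Let $y$ have gap at most $\epsilon$. By the formula for the conjugate of a sum, we can write $y_k=u_k+\mu_kc_k$ with $f_k^*(y_k)=h_k^*(u_k)+\frac12\mu_k\|c_k\|^2$. Evaluating the supremum that defines $f_0^*(z)$ at $\bar x=\nabla h^*(-\sum_ku_k)$ gives

$$\epsilon\ge q^*-\bar q(u)+\tfrac12\sum_k\mu_k\|c_k-\bar x\|^2.$$

Thus $u$ is within $\bar R(\epsilon)$ of a maximizer $u^*$. As in (2.4), $q^*-\bar q(u)\ge\|\bar x-x^*\|^2$, so $\sum_k\mu_k\|c_k-x^*\|^2\le4\epsilon$. Since $\mu_k\le1$, the point $y$ is within $\bar R(\epsilon)+2\sqrt\epsilon$ of $(u_k^*+\mu_kx^*)_k$. □

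## 3. Algorithm description

An *order* is a sequence $s=(s^1,s^2,\dots)$ in $\{1,\dots,K\}$. It is *essentially cyclic* if, for some $T$, any $T$ consecutive terms include every index. The dual block coordinate ascent (DBCA) algorithm of [18] is the following.

**DBCA algorithm.** Start from any $y^0$ at which $q$ is finite. At iteration $t$, *visit* the index $k=s^t$: obtain $y^t$ from $y^{t-1}$ by maximizing $q$ over the block $y_k$.

Let $z^t$ and $x^t$ be associated with $y^t$. Since $f_0^*$ is strongly convex, the block maximizer exists and is unique. It is characterized by

$$y_k^t\in\partial f_k(x^t),\quad\text{equivalently}\quad x^t\in\partial f_k^*(y_k^t). \tag{3.1}$$

We call $\delta^t=q(y^t)-q(y^{t-1})$ the *gain* of iteration $t$, and write $t^-$ for the previous visit to $s^t$. The gain is the sum of the left side of (2.3), taken at $(z,z')=(z^t,z^{t-1})$, and the nonnegative quantity

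$$f_k^*(y_k^{t-1})-f_k^*(y_k^t)-\langle x^t,y_k^{t-1}-y_k^t\rangle. \tag{3.2}$$

When $t^-$ exists, (3.2) equals $f_k(x^t)-f_k(x^{t^-})-\langle y_k^{t^-},x^t-x^{t^-}\rangle$. Therefore

$$2\delta^t\ge\|x^t-x^{t-1}\|^2+\mu_k\|x^t-x^{t^-}\|^2,\qquad 2\kappa\delta^t\ge\|y^t-y^{t-1}\|^2, \tag{3.3}$$

where the term containing $t^-$ is omitted at a first visit.

**Worst-case rate.** Let $N(s,\mu;\chi,\kappa)$ be the least number of iterations that reduces the gap from at most $\epsilon$ to at most $\epsilon/2$, for every dimension, every problem satisfying Assumption A, every $\epsilon>0$ with $R(\epsilon)^2\le\chi\epsilon$, and every such starting point. Its leading coefficient is

$$\Gamma(s,\mu)=\sup_{\kappa\ge1}\ \limsup_{\chi\to\infty}\frac{N(s,\mu;\chi,\kappa)}{\chi}.$$

For comparison, moving a uniformly random block a fraction $1/(2\chi+1)$ of the way toward the nearest maximizer shows, as in [12], that the random order halves the gap in $O(K(\chi+1))$ expected iterations.

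**Field order.** Identify the indices with the field $\mathbb F$ of $K$ elements, and let $\gamma$ generate its multiplicative group. Choose a basis $\beta_0,\dots,\beta_{L-1}$ over $\mathbb F_2$ whose first $L/2$ members span the subfield of $\sqrt K$ elements. If $i$ has binary digits $i_0,\dots,i_{L-1}$, starting from the least significant, put $\lambda_i=\sum_ji_j\beta_j$. The order consists of the *epochs*

$$\gamma^e\lambda_0,\ \gamma^e\lambda_1,\ \dots,\ \gamma^e\lambda_{K-1},\qquad e=1,2,\dots,$$

and repeats after $K-1$ epochs.

Let $V_j$ be the span of $\beta_0,\dots,\beta_{j-1}$. The cosets of $\gamma^eV_j$ are the *cells of level $j$* of epoch $e$. Each occupies $2^j$ consecutive positions. A cell of positive level is the union of two cells of the level below, its *children*.

**Damped field order.** Fix distinct indices $k_1,\dots,k_L$. In the field order, insert a visit to $k_j$ at the end of every cell of level $j\ge1$, taking lower levels first when several cells end together. An epoch now has length $2K-1$. The accompanying *damping shares* are $\mu_{k_j}=1/L$ for $j=1,\dots,L$, and $\mu_k=0$ otherwise.

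**Theorem 3.1.** *There are absolute constants $c,C>0$ for which the following hold.*

(a) *For all $\chi>0$ and $\kappa\ge1$, we have $N(s,\mu;\chi,\kappa)\le C(G\chi+\kappa K^3)$, where*

- (i) *$G=K^3$ for the cyclic order and any shares;*
- (ii) *$G=K^2$ for the field order and any shares, including $\mu=0$;*
- (iii) *$G=K^{3/2}$ for the field order and $\mu_k=1/K$ for all $k$;*
- (iv) *$G=KL^2$ for the damped field order and the damping shares.*

(b) *Let $s$ be any essentially cyclic order. Then*

- (i) *$\Gamma(s,\mu)\ge cK^3$ for any shares, if $s$ is cyclic;*
- (ii) *$\Gamma(s,0)\ge cK^2$;*
- (iii) *$\Gamma(s,\mu)\ge cK^{3/2}$ if $\mu_k\le1/K$ for all $k$;*
- (iv) *$\Gamma(s,\mu)\ge cKL^2$ for any shares.*

The proof of (a) halves the gap in a whole number of periods, so it can be applied repeatedly. From an initial gap $\epsilon_0$, a gap $\epsilon\le\epsilon_0$ is therefore reached within

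$$O\big(GR(\epsilon_0)^2/\epsilon+\kappa K^3\log(2\epsilon_0/\epsilon)\big) \tag{3.4}$$

iterations. If $R(\epsilon)^2\le\chi\epsilon$ for all $\epsilon\le\epsilon_0$, the convergence is linear. By (2.4), both conclusions carry over to $\|x^t-x^*\|^2$.

## 4. Application to Han's methods

After a linear change of variables, Han's problem is to minimize $\|x-d\|^2+\sum_kh_k(x)$. Suppose that its dual has a solution, and apply (2.5) with the damping shares. Then $\kappa=1$, $x^0=2d-\sum_ky_k^0$, and a visit to $k$ reads

$$x^t=\arg\min_x\Big\{h_k(x)+\frac{1+\mu_k}{2}\Big\|x-\frac{x^{t-1}+y_k^{t-1}}{1+\mu_k}\Big\|^2\Big\},\qquad y_k^t=y_k^{t-1}+x^{t-1}-x^t. \tag{4.1}$$

When $h_k$ is an indicator function, this is still a single projection. Lemma 2.1 and (3.4) give a bound in terms of the level sets of the original dual.

**Corollary 4.1.** *Run (4.1) in the damped field order from a point with gap $\epsilon_0$. For $0<\epsilon\le\epsilon_0$, we have $\|x^t-x^*\|^2\le2\epsilon$ for all $t$ beyond*

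$$O\big(K\log^2K\cdot\bar R(\epsilon_0)^2/\epsilon+K^3\log(2\epsilon_0/\epsilon)\big).$$

Much of this improvement survives without any sharing.

**Mirrored field order.** Let $p=\lceil\sqrt L\rceil$. Assign a word to each cell of epoch $e$ as follows. The word of a singleton is its index. The word of a cell of level $j\ge1$ is the concatenation of the words of its two children, followed by the reversal of this concatenation if $p$ divides $j$. Replace epoch $e$ by the word of the cell $\mathbb F$, whose length is at most $2^{\sqrt L}K$.

**Theorem 4.1.** *For the mirrored field order $s$ and an absolute constant $C$,*

$$N(s,0;\chi,1)\le C\big(L^2\,16^{\sqrt L}K^{4/3}\chi+K^3\big).$$

In particular, Theorem 3.1(b)(ii) cannot be proved with costs of the form $\frac12\|x-d\|^2$. We give the main estimate here and complete the proof in Section 5.

Put $b=2^p$. A *palindrome of depth* 0 is a single index. One of depth $l+1$ is a word $\pi_1\cdots\pi_b\pi_b\cdots\pi_1$, where the $\pi_i$ have depth $l$ and use disjoint sets of indices. The word of a cell of level $lp$ has depth $l$.

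A *run* $A$ is a stretch of consecutive iterations. Let $E(A)$ be its total gain, and let $D(A)$ and $Z_k(A)$ be the net changes in $x$ and $y_k$ during it. For an index $k$ visited in $A$, let $\alpha_k(A)$ be the primal iterate at the first visit to $k$ minus the iterate just before $A$. Let $\omega_k(A)$ be the iterate at the last visit to $k$ minus the iterate at the end of $A$. When $\kappa=1$, $f_0^*$ has identity Hessian, so $D(A)=-\sum_kZ_k(A)$.

**Lemma 4.1.** *Let $\kappa=1$ and $\nu=4b^{1/3}$. If the runs $A$ and $A'$, possibly equal, follow the same palindrome of depth $l$, then*

$$\|D(A)\|^2\le5\nu^lE(A), \tag{4.2}$$

$$\max\Big\{\Big|\sum_k\langle Z_k(A),\alpha_k(A')\rangle\Big|,\ \Big|\sum_k\langle Z_k(A),\omega_k(A')\rangle\Big|\Big\}\le\nu^{l+1}\sqrt{E(A)E(A')}. \tag{4.3}$$

**Proof.** We first note that any two visits $t\le t'$ to $k$ satisfy

$$\langle y_k^{t'}-y_k^{t-1},\,x^{t'}-x^t\rangle\ge-\delta^t. \tag{4.4}$$

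Indeed, two applications of (3.1) give

$$f_k^*(y_k^{t-1})\ge f_k^*(y_k^t)+\langle x^t,y_k^{t'}-y_k^t\rangle+\langle x^{t'},y_k^{t-1}-y_k^{t'}\rangle.$$

Substituting this in (3.2), which is at most $\delta^t$, yields (4.4).

For $l=0$ the lemma follows from (3.3). Assume it for depth $l$, and let $A$ have depth $l+1$. Split $A$ into runs $A_1\cdots A_bB_b\cdots B_1$, where $A_i$ and $B_i$ follow $\pi_i$. Put $E_i=E(A_i)+E(B_i)$. Let $\Delta_i$ be the change in $x$ from the start of $A_i$ to the end of $B_i$, and let $\Delta_{b+1}=0$. For $k$ in $\pi_i$ we have $Z_k(A)=Z_k(A_i)+Z_k(B_i)$, and

$$\sum_{k\in\pi_i}Z_k(A)=\Delta_{i+1}-\Delta_i. \tag{4.5}$$

The iterate at the last visit to such a $k$ minus that at the first visit is $\Delta_i+\omega_k(B_i)-\alpha_k(A_i)$. Summing (4.4) over $k\in\pi_i$ and using (4.3) four times, we obtain

$$\langle\Delta_i-\Delta_{i+1},\Delta_i\rangle\le E(A_i)+\nu^{l+1}\big(\sqrt{E(A_i)}+\sqrt{E(B_i)}\big)^2\le(1+2\nu^{l+1})E_i.$$

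The left side is at least $\frac12(\|\Delta_i\|^2-\|\Delta_{i+1}\|^2)$. Hence

$$\|\Delta_i\|^2\le5\nu^{l+1}E(A),\qquad i=1,\dots,b. \tag{4.6}$$

The case $i=1$ is (4.2) at depth $l+1$.

Now split $A'$ in the same way. For $k\in\pi_i$ we have $\omega_k(A')=\omega_k(B_i')-\sum_{j<i}D(B_j')$. By (4.5) and summation by parts,

$$\sum_k\langle Z_k(A),\omega_k(A')\rangle=\sum_{i=1}^b\sum_{k\in\pi_i}\langle Z_k(A),\omega_k(B_i')\rangle+\sum_{j=1}^{b-1}\langle\Delta_{j+1},D(B_j')\rangle.$$

By the induction hypothesis, (4.6) and the Cauchy–Schwarz inequality, the absolute value of the right side is at most

$$\big(\sqrt2\,\nu^{l+1}+5\sqrt b\,\nu^{l+1/2}\big)\sqrt{E(A)E(A')}.$$

Since $\nu\ge4$ and $\nu^{3/2}=8\sqrt b$, the coefficient is at most $(\sqrt2/4+5/8)\nu^{l+2}\le\nu^{l+2}$. The same argument applies to $\alpha_k(A')=\alpha_k(A_i')+\sum_{j<i}D(A_j')$. □

## 5. Proof of the upper bounds

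The end of each epoch supplies a subgradient of $-q$. A single such subgradient can be large compared with the gain of its epoch. We show that their average over a period is much smaller.

Consider a periodic order whose period consists of $n$ epochs of length $W$, each containing every index. Fix one period. Let $E_e$ be the gain of its $e$th epoch, and put $E=\sum_eE_e$. Let $y^{(e)},z^{(e)},x^{(e)}$ be the iterates at the end of epoch $e$, and let $\ell_k^e$ be the primal iterate at the last visit to $k$ in that epoch. By (3.1),

$$r^e:=\ell^e-[x^{(e)}]\in\partial(-q)(y^{(e)}). \tag{5.1}$$

**Lemma 5.1.** *Let $\Lambda\ge1$. Suppose that, for every problem with shares $\mu$ and constant $\kappa$, every starting point and every period, there are $c^1,\dots,c^n\in\mathbb R^m$ with*

$$\sum_{e=1}^n\|c^e\|^2\le\Lambda E,\qquad\Big\|\sum_{e=1}^i(r^e-[c^e])\Big\|^2\le n\Lambda E\quad(i=1,\dots,n). \tag{5.2}$$

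*Then $N(s,\mu;\chi,\kappa)\le16\Lambda W(\chi+2\kappa)+4nW\sqrt{\kappa\Lambda W}$.*

**Proof.** Take a period that starts with gap at most $\epsilon$ and ends with gap above $\epsilon/2$. Let $y^*$ be the maximizer nearest to $y^{(n)}$. By (5.1),

$$\frac{n\epsilon}{2}<\sum_e\langle c^e,z^*-z^{(e)}\rangle+\sum_e\langle r^e-[c^e],y^{(e)}-y^*\rangle.$$

By (2.4) and (5.2), the first sum is at most $\sqrt{n\Lambda E}\sqrt{2\kappa\epsilon}$. Summation by parts and (3.3) bound the second by

$$\sqrt{n\Lambda E}\Big(\|y^{(n)}-y^*\|+\sum_{e<n}\|y^{(e+1)}-y^{(e)}\|\Big)\le\sqrt{n\Lambda E}\big(\sqrt{\chi\epsilon}+\sqrt{2\kappa nWE}\big).$$

It follows that

$$E\ge\min\Big\{\frac{n\epsilon}{32\Lambda(\chi+2\kappa)},\ \frac{\epsilon}{4\sqrt{2\kappa\Lambda W}}\Big\}.$$

All such periods together gain less than $\epsilon/2$, so there are at most $16\Lambda(\chi+2\kappa)/n+2\sqrt{2\kappa\Lambda W}$ of them. Add one period and multiply by $nW$. □

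The field structure enters through the next lemma, in which $n=K-1$.

**Lemma 5.2.** *For $e=1,\dots,n$, let $v^e=\sum_{j=0}^Lv_j^e$, where $v_j^e\in(\mathbb R^m)^K$ is constant on each level-$j$ cell of epoch $e$. Let $c^e$ be the mean of the $K$ components of $v^e$, and put*

$$S_j=2^{-j}\sum_e\|v_j^e\|^2,\qquad S=\sum_j\sqrt{S_j}.$$

*Then $\sum_e\|c^e\|^2\le S^2$, and $\|\sum_{e\le i}(v^e-[c^e])\|^2\le nS^2$ for all $i\le n$.*

**Proof.** By the triangle inequality it suffices to treat a single level $j$. The first claim then follows from $\|c^e\|^2\le\|v^e\|^2/K$.

Let $P^e$ be the orthogonal projection that averages over the level-$j$ cells of epoch $e$. Distinct indices $k,k'$ share such a cell exactly when $\gamma^{-e}(k-k')\in V_j$, which happens for $2^j-1$ values of $e$. If $\sum_ku_k=0$, it follows that

$$\sum_e\|P^eu\|^2=2^{-j}\Big(n\|u\|^2+(2^j-1)\sum_{k\ne k'}\langle u_k,u_{k'}\rangle\Big)\le2^{-j}n\|u\|^2,$$

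because the inner sum equals $-\|u\|^2$. Take $u=\sum_{e\le i}(v^e-[c^e])$. Then

$$\|u\|^2=\sum_{e\le i}\langle P^eu,v^e\rangle\le\|u\|\sqrt{nS_j}.\qquad\square$$

We apply this lemma as follows. To each cell $J$ of epoch $e$ we attach a primal iterate $x(J)$, with $x(\mathbb F)=x^{(e)}$. For $j<L$, let $v_j^e$ take the value $x(J)-x(J^+)$ on each level-$j$ cell $J$, where $J^+$ is its parent. Put $v_L^e=0$. The $k$th component of $v^e$ is then $x(\{k\})-x^{(e)}$, and

$$S_j=\sum_e\ \sum_{J\text{ of level }j}\|x(J)-x(J^+)\|^2. \tag{5.3}$$

**Proof of Theorem 3.1(a).** In each case we verify (5.2) with $\Lambda W=O(G)$ and $nW\sqrt{\Lambda W}=O(K^3)$, so that Lemma 5.1 gives the claim. We repeatedly use a consequence of (3.3): a run $A$ of length $i$ satisfies

$$\|D(A)\|^2\le2iE(A). \tag{5.4}$$

(i) Here $n=1$ and $W=K$. By (5.4), condition (5.2) holds with $c^1=0$ and $\Lambda=2K^2$.

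(ii) Let $x(J)$ be the iterate at the end of the cell $J$, so that $v^e=r^e$. The difference $x(J)-x(J^+)$ is zero for a later child. For an earlier child it is minus the displacement over the later one. Thus $S_j\le2^{j+1}E$, and Lemma 5.2 gives (5.2) with $\Lambda=12K$.

(iii) Keep the vectors $v_j^e$ of (ii) for $j<L/2$. Let $X^e$ take the value $x(J)$ on each cell $J$ of level $L/2$. By (5.4), and by (3.3) with $\mu_k=1/K$,

$$\|\ell^e-X^e\|^2\le2KE_e\quad(e\ge1),\qquad\|\ell^e-\ell^{e-1}\|^2\le2KE_e\quad(e\ge2).$$

Write $X^e=\tilde X^e+[\bar x^e]$, where the components of $\tilde X^e$ sum to zero. Since $V_{L/2}$ is a subfield not containing $\gamma$, we have $V_{L/2}\cap\gamma V_{L/2}=\{0\}$. Each level-$L/2$ cell of epoch $e-1$ therefore meets each such cell of epoch $e$ in exactly one index. Hence $\tilde X^{e-1}$ and $\tilde X^e$ are orthogonal, and

$$\|\tilde X^{e-1}\|^2+\|\tilde X^e\|^2\le\|X^e-X^{e-1}\|^2\le12KE_e+6KE_{e-1}.$$

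Summing over $e=2,\dots,n$ gives $\sum_e\|\tilde X^e\|^2\le18KE$.

Now put $v_{L/2}^e=\tilde X^e$ and $v_L^e=[\bar x^e-x^{(e)}]$, and let the levels in between be zero. Then $v^e=r^e$ and $S_{L/2}\le18\sqrt K E$. Also $S_L\le S_{L/2}$, because $\tilde X^e$ equals $x^{(e)}-\bar x^e$ on the last cell, which has $\sqrt K$ elements. Lemma 5.2 gives (5.2) with $\Lambda=144\sqrt K$.

(iv) For a singleton $J$, let $t(J)$ be its visit in the underlying field order. For a cell $J$ of level $j\ge1$, let $t(J)$ be the visit to $k_j$ inserted at its end. These times are distinct. Put $x(J)=x^{t(J)}$.

Let $J'$ and $J''$ be the earlier and later children of $J^+$. We bound three kinds of differences over the period.

- Since $t(J^+)=t(J'')+1$, the terms $\|x(J^+)-x(J'')\|^2$ sum to at most $2E$.
- At level 0 we have $t(J'')=t(J')+1$, so the terms $\|x(J'')-x(J')\|^2$ sum to at most $2E$.
- At level $j\ge1$, both $t(J')$ and $t(J'')$ are visits to $k_j$, with at most one further such visit between them. By (3.3), $\|x(J'')-x(J')\|^2$ is at most $4L$ times the gain of the visits to $k_j$ in $(t(J'),t(J'')]$. No visit is counted for two pairs, so these terms sum over all levels to at most $4LE$.

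By (5.3), $\sum_jS_j\le(8L+10)E\le11LE$, and so $S^2\le11L^2E$. The mean of $v^e$ is

$$c^e=\sum_{J\ne\mathbb F}\frac{|J|}{K}\big(x(J)-x(J^+)\big).$$

Since $\sum_{J\ne\mathbb F}(|J|/K)^2<1$, we get $\sum_e\|c^e\|^2\le11LE$.

The vectors $v^e$ and $r^e$ agree except at $k_1,\dots,k_L$. These indices occupy the last $L$ iterations of the epoch, so $\|r_{k_j}^e\|^2\le2LE_e$ and

$$\sum_e\sum_j\|r_{k_j}^e-c^e\|^2\le26L^2E.$$

Apply the Cauchy–Schwarz inequality to these $L$ components and Lemma 5.2 to the others. This gives (5.2) with $\Lambda=37L^2$. □

**Proof of Theorem 4.1.** In a mirrored epoch, the visits to the indices of a cell $J$ form disjoint copies of the word of $J$ or its reversal. Let $x(J)$ be the iterate at the end of the last copy, so that $v^e=r^e$. The last copy for a parent ends with the last copies for its two children, one directly after the other. As in (ii), $S_j$ is therefore a sum of squared displacements over disjoint runs, each following a level-$j$ word or its reversal.

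Such a run consists of at most $b$ palindromes of depth $l=\lfloor j/p\rfloor$. By (4.2),

$$S_j\le5b\nu^lE\le10\cdot8^{\sqrt L}K^{1/3}E.$$

Thus (5.2) holds with $\Lambda=10L^28^{\sqrt L}K^{1/3}$, while $W\le2^{\sqrt L}K$. Apply Lemma 5.1 with $\kappa=1$. The terms not containing $\chi$ are at most $K^{8/3+o(1)}=O(K^3)$. □

## 6. Proof of the lower bounds

We use the following consequence of [17, Theorem 4].

**Lemma 6.1.** *Let $\kappa\ge3$, and let finitely many triples $(z^i,x^i,\phi^i)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ satisfy*

$$B(i,t):=\phi^i-\phi^t-\langle x^t,z^i-z^t\rangle\ge\|x^i-x^t\|^2+\frac2\kappa\|z^i-z^t\|^2\quad\text{for all }i,t. \tag{6.1}$$

*Then some $(1/\kappa)$-strongly convex function $\phi$ with 1-Lipschitz gradient has $\phi(z^i)=\phi^i$ and $\nabla\phi(z^i)=x^i$ for all $i$.*

Indeed, with $\Delta x=x^i-x^t$ and $\Delta z=z^i-z^t$, the necessary and sufficient condition of [17] is

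$$B(i,t)\ge\frac{\|\Delta x\|^2+\|\Delta z\|^2/\kappa-2\langle\Delta x,\Delta z\rangle/\kappa}{2(1-1/\kappa)},$$

and this follows from (6.1) when $\kappa\ge3$.

Let $s$ be essentially cyclic. An immediate repetition of an index does not change the iterate, so deleting all such repetitions cannot increase $\Gamma$. After deleting them, extend $s$ cyclically to the times $t\le0$, with $s^0\ne s^1$. We may thus assume that $s^t\ne s^{t-1}$ for all $t\in\mathbb Z$, and that any $T$ consecutive terms include every index. Let $\tau_k(t)$ be the last visit to $k$ at or before time $t$.

The next lemma turns a slowly moving path through $K$ hyperplanes with no common point into a hard problem.

**Lemma 6.2.** *Let $w_1,\dots,w_K$ be vectors of norm at most 1 with sum zero, and let $\theta>0$. Suppose that a bounded sequence $(a^t)_{t\in\mathbb Z}$ satisfies $\langle w_{s^t},a^t\rangle=1$ for all $t$ and*

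$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\big(\|a^t-a^{t-1}\|^2+\mu_{s^t}\|a^t-a^{t^-}\|^2\big)\le\theta. \tag{6.2}$$

*Then $\Gamma(s,\mu)\ge K/(45\theta)$.*

**Proof.** We prescribe the iterates first and then interpolate $f_0^*$. Define

$$\delta^t=\theta+\|a^t-a^{t-1}\|^2+\mu_{s^t}\|a^t-a^{t^-}\|^2,\qquad\eta^0=0,\qquad\eta^t-\eta^{t-1}=\delta^t/K.$$

Take a large horizon $N$ and put $\eta^*=3\eta^N$. Then $3\theta N\le K\eta^*\le9\theta N$, and $|\eta^t|\le\eta^*$ for $-T\le t\le N$.

Adjoin orthonormal vectors $\xi^t$, $-2T\le t\le N$, orthogonal to the space containing the $w_k$ and $a^t$. They will record the time of each block's last visit. Let $U_k$ be the span of the $\xi^t$ with $s^t=k$. Put $f_k=h_k+\frac12\mu_k\|\cdot\|^2$, where

$$h_k(x)=\begin{cases}\eta^*\,|1-\langle w_k,x\rangle|&\text{if }x\perp U_k,\\ \infty&\text{otherwise.}\end{cases}$$

Then $h_k^*(-\eta w_k+u)=-\eta$ for $|\eta|\le\eta^*$ and $u\in U_k$, and $h_k^*$ is infinite elsewhere.

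Let $\rho=\sqrt{\theta/(6K)}$, and let $M>0$ be a constant to be chosen. Set

$$x^t=a^t+\rho\sum_{k\ne s^t}\xi^{\tau_k(t)}\qquad(-T\le t\le N),$$

$$y_k^t=-\eta^\tau w_k-M\xi^\tau+\mu_kx^\tau,\quad\text{where }\tau=\tau_k(t)\qquad(0\le t\le N).$$

Since $x^\tau\perp U_k$ and $\langle w_k,x^\tau\rangle=1$, we have

$$y_k^t\in\partial f_k(x^\tau),\qquad f_k^*(y_k^t)=-\eta^\tau+\tfrac12\mu_k\|x^\tau\|^2. \tag{6.3}$$

For $0\le t\le N$, put

$$z^t=-\sum_ky_k^t,\qquad\phi^t=\rho M-K\eta^t-\sum_kf_k^*(y_k^t).$$

Because $\sum_kw_k=0$ and $t-\tau_k(t)<T$,

$$z^t=M\sum_k\xi^{\tau_k(t)}+O(1),\qquad\phi^t=\rho M+O(1),\qquad x^t=O(1), \tag{6.4}$$

with bounds independent of $t$, $N$ and $M$. Add the triple $(z^*,x^*,\phi^*)=(0,0,0)$. We check (6.1) for three kinds of pairs.

First let $i=t-1$. Substituting (6.3), and using $x^t\perp U_{s^t}$ and $\langle w_{s^t},x^t\rangle=1$, gives

$$B(t-1,t)=\delta^t-\tfrac12\mu_{s^t}\|x^t-x^{t^-}\|^2\ge\|x^t-x^{t-1}\|^2+\theta/2.$$

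The inequality holds because $\|x^t-x^{t'}\|^2\le\|a^t-a^{t'}\|^2+2K\rho^2$ for all $t,t'$.

Next let $i$ be a time other than $t-1$ and $t$. By (6.4),

$$B(i,t)=\rho M\cdot\#\{k\ne s^t\mid\tau_k(i)\ne\tau_k(t)\}+O(1).$$

The set contains $s^{t+1}$ if $i>t$, and $s^{t-1}$ if $i<t-1$, so it is nonempty.

Finally, $B(t,*)=\rho M+O(1)$ and $B(*,t)=(K-2)\rho M+O(1)$.

We can therefore fix $M$ so that $B(i,t)\ge\|x^i-x^t\|^2+\theta/2$ for all distinct $i,t$. By (6.4), we can then fix $\kappa$ so that (6.1) holds. Neither constant depends on $N$. Take $\phi$ from Lemma 6.1 and let $f_0$ be its conjugate, which satisfies Assumption A(a).

By (3.1) and (6.3), $y^0,\dots,y^N$ are DBCA iterates, and $q(y^t)=K\eta^t-\rho M$. The point $y_k^*=-\eta^*w_k$ has associated vectors $z^*=x^*=0$ and satisfies $y_k^*\in\partial f_k(0)$. It is therefore a maximizer, and $q^*=K\eta^*$. The initial gap is $\epsilon=K\eta^*+\rho M$. The gap after $N$ iterations is $\frac23K\eta^*+\rho M>\epsilon/2$.

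It remains to bound $R(\epsilon)$. Any $y$ at which $q$ is finite can be written as $y_k=-\eta_kw_k+u_k+\mu_kc_k$, with $|\eta_k|\le\eta^*$ and $u_k\in U_k$, in such a way that

$$q^*-q(y)=\phi(z)+\sum_k(\eta^*-\eta_k)+\tfrac12\sum_k\mu_k\|c_k\|^2.$$

Here $\phi(z)\ge\|z\|^2/(2\kappa)$. If the gap is at most $\epsilon$, then $z$ and the vectors $\mu_kc_k$ are $O(\sqrt\epsilon)$, with constants independent of $N$. So is $u_k$, since it is the projection of $-z-\sum_j\mu_jc_j$ onto $U_k$. Hence

$$R(\epsilon)\le2\sqrt K\,\eta^*+O(\sqrt\epsilon).$$

For large $N$ this gives $R(\epsilon)^2/\epsilon\le5\eta^*\le45\theta N/K$. With $\chi=45\theta N/K$, halving the gap thus takes more than $K\chi/(45\theta)$ iterations. Let $N\to\infty$. □

**Proof of Theorem 3.1(b).** (i) Take $w_k=(\cos(2\pi k/K),\sin(2\pi k/K))$ and $a^t=w_{s^t}$. Then $a^t=a^{t^-}$, and (6.2) holds with $\theta=40/K^2$.

For the other parts, let $w_k$ be the $k$th unit vector of $\mathbb R^K$ minus $(1/K,\dots,1/K)$. Given $\psi:\mathbb Z\to[0,1]$ with finite support, $\psi(0)=1$ and $\sum_i\psi(i)\le K/2$, define

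$$g_k^t=\max\{\psi(t-i)\mid s^i=k\},\qquad\bar g^t=\frac1K\sum_kg_k^t\le\frac12,\qquad a^t=\frac{g^t}{1-\bar g^t}.$$

This sequence is bounded, and $\langle w_{s^t},a^t\rangle=1$. Let $\Omega(i)$ be the $\ell^2$-distance between $\psi$ and its translate by $i$. A difference of maxima is at most the largest difference, and the visiting times of distinct indices are disjoint. Hence $\|g^t-g^{t-i}\|\le\Omega(i)$, and

$$\|a^t-a^{t-i}\|\le2\|g^t-g^{t-i}\|+4\sqrt K\,|\bar g^t-\bar g^{t-i}|\le6\,\Omega(i). \tag{6.5}$$

For a positive integer $n$, the tent $\psi_n(i)=\max\{0,1-|i|/n\}$ has sum $n$ and satisfies

$$\Omega(i)\le\min\{i\sqrt{2/n},\ \sqrt{2n}\},\qquad i\ge1. \tag{6.6}$$

(ii) Take $\psi=\psi_{K/2}$. By (6.5) and (6.6), condition (6.2) holds with $\theta=144/K$.

(iii) Take $\psi=\psi_{\sqrt K}$. Each of the two terms in (6.2) is at most $72/\sqrt K$, so we may use $\theta=144/\sqrt K$.

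(iv) Take $\psi=L^{-1}\sum_{j=0}^{L-1}\psi_{2^j}$. By (6.6),

$$\Omega(i)\le\frac1L\Big(\sum_{2^j\le i}\sqrt{2^{j+1}}+\sum_{2^j>i}i\sqrt{2^{1-j}}\Big)\le\frac{10\sqrt i}{L}.$$

Thus $\|a^t-a^{t-i}\|^2\le3600\,i/L^2$. For each $k$, the lags $t-t^-$ of its visits in $[1,N]$ sum to at most $N+T$. Since $\sum_k\mu_k\le1$, condition (6.2) holds with $\theta=7200/L^2$.

In each case Lemma 6.2 gives the stated bound. □

## References

[1] A.C. Aitken, "Studies in practical mathematics V. On the iterative solution of a system of linear equations," *Proceedings of the Royal Society of Edinburgh A* 63 (1950) 52–60.

[2] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM Journal on Optimization* 23 (2013) 2037–2060.

[3] J.P. Boyle and R.L. Dykstra, "A method for finding projections onto the intersection of convex sets in Hilbert spaces," in: *Advances in Order Restricted Statistical Inference* (Springer, New York, 1986) pp. 28–47.

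[4] J.L. Carter and M.N. Wegman, "Universal classes of hash functions," *Journal of Computer and System Sciences* 18 (1979) 143–154.

[5] A. Chambolle and T. Pock, "A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions," *SMAI Journal of Computational Mathematics* 1 (2015) 29–54.

[6] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136.

[7] S.-P. Han, "A successive projection method," *Mathematical Programming* 40 (1988) 1–14.

[8] S.-P. Han, "A decomposition method and its application to convex programming," *Mathematics of Operations Research* 14 (1989) 237–248.

[9] G.T. Herman and L.B. Meyer, "Algebraic reconstruction techniques can be made computationally efficient," *IEEE Transactions on Medical Imaging* 12 (1993) 600–609.

[10] M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods," *Mathematical Programming* 163 (2017) 85–114.

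[11] Yu. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM Journal on Optimization* 22 (2012) 341–362.

[12] P. Richtárik and M. Takáč, "Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function," *Mathematical Programming* 144 (2014) 1–38.

[13] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[14] C. Song and J. Diakonikolas, "Cyclic coordinate dual averaging with extrapolation," arXiv:2102.13244.

[15] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Mathematical Programming* 185 (2021) 487–520.

[16] M. Suzuki, "Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations," *Physics Letters A* 146 (1990) 319–323.

[17] A.B. Taylor, J.M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming* 161 (2017) 307–345.

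[18] P. Tseng, "Dual coordinate ascent methods for non-strictly convex minimization," *Mathematical Programming* 59 (1993) 231–247.

[19] P. Xiao, Z. Xiao and R. Sun, "Understanding limitation of two symmetrized orders by worst-case complexity," arXiv:1910.04366.

[20] "Tight complexity of randomly permuted coordinate descent," arXiv:2612.09654 (2026).
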